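# A One-Step Proof of the Existence of Fixed Points for Q-Learning and Sarsa in Partially Observable Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

When Q-Learning or Sarsa is applied to a partially observable problem, the agent's action values determine which hidden states it visits, and those visits determine the values it learns. Perkins and Pendrith (2002) proved that this loop has a fixed point in every ergodic POMDP, provided that action selection is continuous. Their argument solves for the stationary distribution and the limiting action values of each policy, and needs both solutions to vary continuously. We give a proof that solves for neither. Brouwer's theorem is applied to the average outcome of a single time step, which is plainly continuous. One argument covers both algorithms, under the original hypotheses.

## 1. Introduction

Q-Learning and Sarsa were designed for agents that see the state of their environment, but they are often run on the observations of a partially observable Markov decision process (POMDP). Under a fixed behavior policy, the learned values solve a Bellman equation in which hidden states are weighted by their stationary probabilities (Singh et al., 1994). When behavior depends on the values, the weights move as well, and an $\epsilon$-greedy agent may switch policies forever (Gordon, 1996).

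The main result of Perkins and Pendrith (2002, Corollaries 1 and 2) is that continuous action selection guarantees a fixed point for either algorithm. They apply Brouwer's theorem to the map that sends the current values to the values that would eventually be learned under the current policy. Showing that this map qualifies takes four ingredients:

1. an auxiliary Markov decision process for Q-Learning, and a separate auxiliary Markov chain for Sarsa;
2. existence and boundedness of the solutions to their Bellman equations;
3. continuity of those solutions in the rewards and transition probabilities;
4. continuity of the stationary distribution in the policy.

The last three are quoted as known results.

In this paper, we prove the same theorem with none of the four. We treat the state distribution as a second unknown, alongside the action values, and advance both by one time step. Each possible outcome of the step lies in one fixed convex set, so the average outcome does too. At a fixed point of this average, the distribution is stationary and the values are in balance.

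The ideas combined here have precedents. De Farias and Van Roy (2000) apply Brouwer's theorem to a single expected update, in their study of softmax temporal-difference learning with linear function approximation. They still need ingredient 4, and are the source cited for it. Making the state distribution an unknown is familiar from equilibrium theory (Jovanovic & Rosenthal, 1988; Esponda & Pouzo, 2021). Closest in form to our map is the mean-field game operator of Anahtarci et al. (2019), which advances a Q-function and a distribution together, and which they prove to be a contraction under quantitative regularity assumptions. Satpathy (2026) has a related existence result for aggregated state-action pairs, stated for softmax choice and a log-sum-exp target.

Our contribution is to apply the joint construction to the agent's own update, which changes one table entry at a time. The resulting map involves no conditional probabilities, so it is defined and continuous on the whole simplex of state distributions.

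## 2. POMDPs and Reactive Policies

We keep the setting of Perkins and Pendrith. The state set $S$, the observation set $O$, and the action sets $A(o)$ are finite. State $s$ emits observation $o$ with probability $P_{s,o}$, and each observation has positive probability in some state. Taking action $a$ in state $s$ yields mean reward $r_{s,a}$ and leads to $s'$ with probability $P_{s,a,s'}$. The discount rate is $\gamma\in[0,1)$.

A reactive policy $\pi$ responds to $o$ with action $a$ with probability $\pi(o,a)$. We write $\Pi$ for the policies in which all these probabilities are positive. The POMDP is *ergodic* if, for each $\pi\in\Pi$, the limit

$$P_S^\pi(s)=\lim_{t\to\infty}\frac1t\sum_{\tau=1}^t\Pr(s_\tau=s)$$

exists and is positive for all $s$. This says that the chain of states is irreducible, since every state is reached from the initial state and none is transient. We use the textbook fact that a finite irreducible chain has exactly one invariant distribution, namely this limit (Norris, 1997, Chapter 1). Note also that $P_O^\pi(o)=\sum_sP_S^\pi(s)P_{s,o}$ is positive for all $o$.

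A *transition* is a tuple $z=(s,o,a,s',o',a')$ listing the state, observation, and action at two consecutive times. There are finitely many transitions. If $s$ is drawn from a distribution $\mu$ and the agent follows $\pi$, then $z$ has probability

$$p_\mu^\pi(z)=\mu(s)\,P_{s,o}\,\pi(o,a)\,P_{s,a,s'}\,P_{s',o'}\,\pi(o',a'). \tag{1}$$

We drop the subscript when $\mu=P_S^\pi$.

## 3. Updating Rules and Exploration Strategies

The agent stores a table of real numbers $Q(o,a)$, and $\|Q\|$ denotes the largest absolute entry. An *exploration strategy* $X$ assigns a policy $X(Q)\in\Pi$ to each table. After transition $z$, the *updating rule* $U$ moves the entry $Q(o,a)$ toward a target. With the reward replaced by its mean, that target is

$$y_z(Q)=\begin{cases}r_{s,a}+\gamma\max_{b\in A(o')}Q(o',b)&\text{for Q-Learning,}\\ r_{s,a}+\gamma\,Q(o',a')&\text{for Sarsa.}\end{cases}$$

The *expected update* under $\pi$ is the steady-state mean of the target, given $o$ and $a$:

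$$\mathrm{EU}^\pi(Q)(o,a)=\frac{1}{P_O^\pi(o)\,\pi(o,a)}\sum_{s,s',o',a'}p^\pi(z)\,y_z(Q). \tag{2}$$

Substituting (1) and cancelling $\pi(o,a)$ gives exactly the expressions $\mathrm{EU}^\pi_{QL}$ and $\mathrm{EU}^\pi_{Sarsa}$ of Perkins and Pendrith.

## 4. An Example of Feedback from Policy to Values

Consider a POMDP with one observation, in which both the states and the actions are numbered $1,\dots,n$. Action $a$ always leads to state $a$. The reward is 1 if the action equals the current state, and 0 otherwise. Policies and tables are then vectors in $\mathbb R^n$.

The state is just the previous action, so $P_S^\pi=\pi$ and the POMDP is ergodic. In steady state, action $a$ earns $\pi(a)$ on average. Equation (2) becomes

$$\mathrm{EU}^\pi(Q)=\pi+c\,\mathbf 1, \tag{3}$$

where $\mathbf 1$ is the all-ones vector, $c=\gamma\max_bQ(b)$ for Q-Learning, and $c=\gamma\sum_b\pi(b)Q(b)$ for Sarsa. Up to a constant, the agent learns its own policy, which $X$ may then transform in any continuous way. Discounting therefore does not make the loop a contraction. Section 7 uses this example to show that a topological argument is needed.

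## 5. Fixed Points

A table $Q$ is *fixed with respect to $U$ and $\pi$* if $Q=\mathrm{EU}^\pi(Q)$. There is at most one such table. Indeed, (2) is an average of targets and $|y_z(Q)-y_z(Q')|\le\gamma\|Q-Q'\|$, so any two solutions satisfy $\|Q-Q'\|\le\gamma\|Q-Q'\|$. When a solution exists, we call it $\mathcal Q_U(\pi)$.

A table is *fixed with respect to $U$ and $X$* if $Q=\mathcal Q_U(X(Q))$, and a policy is if $\pi=X(\mathcal Q_U(\pi))$. To obtain both, it is enough to solve

$$\pi=X(Q),\qquad Q=\mathrm{EU}^\pi(Q). \tag{4}$$

We use Brouwer's (1911) theorem: *every continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point.*

**Theorem 1** *Let the POMDP be ergodic and $X$ continuous. Let $\Theta$ be a nonempty compact convex set of tables, and for each transition $z$ let $U_z:\Theta\to\Theta$ be continuous. Then some $Q\in\Theta$ satisfies*

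$$Q=\sum_zp^{X(Q)}(z)\,U_z(Q).$$

**Proof:** Let $\Delta$ be the simplex of distributions on $S$, and let $e_{s'}\in\Delta$ be the point mass at the second state of $z$. On $\Theta\times\Delta$, define

$$F(Q,\mu)=\sum_zp_\mu^{X(Q)}(z)\,\bigl(U_z(Q),\,e_{s'}\bigr). \tag{5}$$

This is a convex combination of points of $\Theta\times\Delta$, so it lies in $\Theta\times\Delta$. By (1), it is a finite sum of products of continuous functions. Brouwer's theorem gives a pair with $F(Q,\mu)=(Q,\mu)$. The second coordinate of this equation says that $\mu$ is invariant under the policy $X(Q)$, so $\mu=P_S^{X(Q)}$. The first coordinate is then the claim. $\square$

## 6. Existence of Fixed Points for Q-Learning and Sarsa

**Corollary 1 (Perkins & Pendrith, 2002)** *Let the POMDP be ergodic, let $X$ be continuous, and let $U$ be Q-Learning or Sarsa. Then some table $Q$ and its policy $X(Q)$ are both fixed with respect to $U$ and $X$.*

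**Proof:** Put $M=\max_{s,a}|r_{s,a}|/(1-\gamma)$ and $\Theta=\{Q:\|Q\|\le M\}$. Let $U_z(Q)$ be $Q$ with its $(o,a)$ entry overwritten by $y_z(Q)$. This map is continuous, and it preserves $\Theta$ because there $|y_z(Q)|\le(1-\gamma)M+\gamma M=M$.

Take $Q$ from Theorem 1 and put $\pi=X(Q)$. Entry $(o,a)$ is changed only by transitions whose first observation and action are $o$ and $a$. Hence, by (2),

$$0=\sum_zp^\pi(z)\bigl[U_z(Q)-Q\bigr](o,a)=P_O^\pi(o)\,\pi(o,a)\,\bigl[\mathrm{EU}^\pi(Q)-Q\bigr](o,a).$$

Since $P_O^\pi(o)\,\pi(o,a)>0$ for every $o$ and $a$, this proves (4). $\square$

The proof of the main result is now complete. The three theorems from which it was originally deduced can be recovered as by-products. Perkins and Pendrith's Theorem 1, which assumes $\mathcal Q_U$ to be continuous and bounded, is the case of ours in which every $U_z$ equals $\mathcal Q_U\circ X$ and $\Theta$ is a large cube. Their Theorems 2 and 3 are the following statement.

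**Corollary 2** *In an ergodic POMDP, for Q-Learning or Sarsa, $\mathcal Q_U$ is defined on all of $\Pi$, bounded, and continuous.*

**Proof:** Running the preceding proof with the constant strategy $X\equiv\pi$ shows that $\mathcal Q_U(\pi)$ exists and lies in $\Theta$. It also shows that $(\mathcal Q_U(\pi),P_S^\pi)$ is the only fixed point of the corresponding map (5), which we call $F_\pi$. Suppose $\pi_k\to\pi$ in $\Pi$. As $F_\pi(Q,\mu)$ is jointly continuous in $(\pi,Q,\mu)$, every limit point of the sequence $(\mathcal Q_U(\pi_k),P_S^{\pi_k})$ is fixed by $F_\pi$. By compactness, the sequence converges to $(\mathcal Q_U(\pi),P_S^\pi)$. $\square$

## 7. Example Revisited

The only substantial result shared by our proof and the original is Brouwer's theorem. It cannot be traded for anything weaker, because Corollary 1 implies it, for either updating rule and any $\gamma$.

To see this, take the POMDP of Section 4. Let $B\subset\Pi$ be a small closed $(n-1)$-dimensional ball around the uniform policy, and let $f:B\to B$ be continuous. Let $\rho:\mathbb R^n\to B$ be the Euclidean nearest-point projection. Then $X=f\circ\rho$ is a continuous exploration strategy. Corollary 1 and (3) give a table $Q=\pi+c\,\mathbf 1$ with $\pi=X(Q)\in B$. Since $\mathbf 1$ is orthogonal to the hyperplane containing $B$, we have $\rho(Q)=\pi$, and so $\pi=f(\pi)$. This is Brouwer's theorem for a ball of arbitrary dimension.

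## 8. Conclusions and Future Work

We derived the existence of fixed points for Q-Learning and Sarsa from one application of Brouwer's theorem to an explicit one-step average. No Bellman equation had to be solved in advance, and no solution had to be shown to vary continuously.

Continuity of the stationary distribution is not present even implicitly. The map (5) has a fixed point for any finite POMDP and any continuous $X$, including strategies that give some actions probability zero. In that generality, one obtains a table and an invariant distribution of its policy under which the average change to the table vanishes. Yet a continuous choice of invariant distribution may then be impossible. For instance, take two states, one observation, and the actions "go to 1," "go to 2," and "stay." The stationary probability of state 1 is $\pi(1)/(\pi(1)+\pi(2))$, which has no limit as $\pi$ approaches the policy that always stays.

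Theorem 1 applies to any continuous one-step rule that preserves a compact convex set of tables. It does not directly cover Sarsa($\lambda$), whose updates depend on an unbounded history, and it would be interesting to find an equally short argument for that case. Like the original theorem, it leaves open when learning converges to a fixed point and how good the resulting policy is.
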